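# A Sharp Threshold for Definite Inverse Quadratic Eigenvalue Problems with Random Partial Eigenstructure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse quadratic eigenvalue problem (IQEP) asks for real symmetric $n\times n$ mass, damping, and stiffness matrices with $k$ prescribed eigenpairs. Definite mass and stiffness matrices are known to exist for nonzero eigenvalues and independent eigenvectors, which forces $k\le n$. For almost all data, no solution has a nonsingular mass matrix once $k\ge k_*=n+(1+\sqrt{1+8n})/2$. We determine where definiteness is lost for random data. The eigenvalues are independent, with a common nonatomic law compactly supported in the open left half-plane. The eigenvectors are Gaussian, either real or complex with noncircular entries. As $n\to\infty$, the probability of solvability falls from one to zero at $k=k_*-\kappa$ for an explicit constant $\kappa$. We find $\kappa$ when the mass matrix, the mass and stiffness matrices, or all three matrices must be positive definite. For real eigenpairs and the mass matrix alone, $\kappa=4$. We also give a deterministic solvability criterion for dependent eigenvectors, and the exact range of $k$ in which almost all data admit definite mass and stiffness matrices.

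**Key words.** inverse eigenvalue problem, quadratic eigenvalue problem, partial eigenstructure, semidefinite feasibility, sharp threshold

**AMS subject classifications.** 65F18, 15A22, 60B20, 90C22

## 1. Introduction

We use the following notation.

- $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices. We write $A\succ0$ ($A\succeq0$) if $A$ is positive definite (semidefinite).
- $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm.
- $c$ is a positive constant that does not depend on the dimensions and may change at each occurrence.
- When a parameter $r$ tends to infinity, $a\lesssim b$ means $a\le(\log r)^cb$, and "w.h.p." means with probability tending to one.

The free vibrations of a structure $M\ddot x+C\dot x+Kx=0$ are described by the solutions of
$$(\lambda^2M+\lambda C+K)x=0.$$
Write $k$ prescribed eigenpairs, closed under conjugation, in real form as $(\Lambda,X)\in\mathbb R^{k\times k}\times\mathbb R^{n\times k}$. The IQEP is to find $M,C,K\in\mathcal S^n$ such that
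$$MX\Lambda^2+CX\Lambda+KX=0.\tag{1.1}$$
A physical model must also satisfy definiteness conditions. We study (1.1) under each of the requirements
$$(\mathrm P_1)\ M\succ0,\qquad(\mathrm P_2)\ M,K\succ0,\qquad(\mathrm P_3)\ M,C,K\succ0.$$
The *relaxed* form of $(\mathrm P_i)$ keeps $M\succ0$ and asks only that the other listed matrices be semidefinite. Relaxed $(\mathrm P_2)$ is the IQEP of Bai, Chu, and Sun [1]. Problem $(\mathrm P_2)$ itself is the strict feasibility condition on which their dual Newton method rests.

When $\operatorname{rank}X=k\le n$, Chu, Kuo, and Lin [7] solved relaxed $(\mathrm P_2)$, and [1, Theorem 1.1] shows that $(\mathrm P_2)$ is solvable exactly when $\Lambda$ is nonsingular. A model of order $n$ has $2n$ eigenpairs, however, so one would like to know how many can be prescribed. Cai, Kuo, Lin, and Xu [5] answered this question without definiteness. For almost all data, (1.1) has a solution with $M$ nonsingular if and only if
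$$k<k_*:=n+\tfrac12\big(1+\sqrt{1+8n}\big).$$
We answer it with definiteness, for the following data.

*Assumption 1.1.* We have $k=\beta p$, where $\beta\in\{1,2\}$. The eigenvalues $\lambda_1,\dots,\lambda_p$ have a fixed nonatomic law $\nu$ with compact support in the open left half-plane. The vectors $a_j,b_j\in\mathbb R^n$ are standard Gaussian. All these variables are independent, and one of the following holds.

- *Real modes* ($\beta=1$). The law $\nu$ is carried by $\mathbb R$, and the eigenpairs are $(\lambda_j,a_j)$.
- *Complex modes* ($\beta=2$). The law $\nu$ is invariant under conjugation and $\nu(\mathbb R)=0$. The eigenpairs are $(\lambda_j,a_j+\mathrm i\tau b_j)$ and their conjugates, for a fixed $\tau\in(0,1)$.

By congruence, any common nonsingular covariance for the $a_j,b_j$ gives the same problem.

To the three problems we attach the families of functions
$$\mathcal F_1=\{\lambda\},\qquad\mathcal F_2=\{\lambda,-1/\lambda\},\qquad\mathcal F_3=\Big\{f_s(\lambda)=\frac{1-\lambda^2}{s+(1-s)\lambda^2}:0\le s\le1\Big\}.$$
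Let $f^\circ=f-\int f\,d\nu$. If $\beta=1$, put $\mu_f=f^\circ$ and $\sigma_f^2=\int(f^\circ)^2d\nu$. If $\beta=2$, put $q=\sqrt2\,\tau/\sqrt{1+\tau^4}$ and
$$\mu_f=\sqrt{1-q^2}\,\big(\operatorname{Re}f^\circ,\ q^{-1}\operatorname{Im}f^\circ\big),\qquad\sigma_f^2=\int\big[2(\operatorname{Re}f^\circ)^2+(q^2+q^{-2})(\operatorname{Im}f^\circ)^2\big]d\nu.$$
With distance measured in $L^2(\nu;\mathbb R^\beta)$, define
$$\gamma_i=\operatorname{dist}\big(0,\operatorname{conv}\{\mu_f/\sigma_f:f\in\mathcal F_i\}\big),\qquad\kappa_i=4/\gamma_i^2.\tag{1.2}$$

**Theorem 1.2.** *Let Assumption 1.1 hold, and let $i\in\{1,2,3\}$ and $\varepsilon>0$. Then $4\le\kappa_i<\infty$, and the following hold as $n\to\infty$.*

(i) *If $k\le k_*-\kappa_i-\varepsilon$, then $(\mathrm P_i)$ is solvable with probability tending to one.*

(ii) *If $k\ge k_*-\kappa_i+\varepsilon$, then even relaxed $(\mathrm P_i)$ is unsolvable with probability tending to one.*

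Thus a model with three definite coefficients can carry $n+\sqrt{2n}-O(1)$ random eigenpairs, and the maximal number is determined to within one real mode or one conjugate pair. For real modes, $\kappa_1=4$ whatever $\nu$ is. Also $\kappa_2=8/(1+\rho)$, where $\rho\in(0,1)$ is the correlation of $\lambda$ and $-1/\lambda$.

Part (i) cannot be strengthened to a statement about almost all data. For $(\mathrm P_2)$, that stronger property ends near $n+\sqrt{2n/3}$.

**Theorem 1.3.** *Let $n\ge2$ and $k=n+r>n$, and fix the numbers of real eigenpairs and of conjugate pairs. If $r(3r+1)\le2n$, then $(\mathrm P_2)$ is solvable for Lebesgue almost all data. Otherwise relaxed $(\mathrm P_2)$ is unsolvable on a nonempty open set of data with eigenvalues in the left half-plane.*

Earlier work on definiteness for $k>n$ includes the case $k=n+1$, $M=I$ in [7], and an algorithm in [5] that finds a solution with $M\succ0$ if there is one. Complete eigendata are treated in [6, 11]. We know of no earlier threshold for any of $(\mathrm P_1)$–$(\mathrm P_3)$.

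Our proofs move the problem to $\ker X$, which has dimension $r=k-n$. The parametrization by a symmetrizer of $\Lambda$ follows [5, 10]. For the damping matrix we use the Kalman–Yakubovich–Popov (KYP) lemma and Willems' symmetry of the storage functions of a reciprocal system [19]; see also [9].

The resulting random semidefinite system resembles ellipsoid fitting, whose threshold was recently proved in [8, 13]. There the relevant null space has dimension of order $r^2$. Here it has dimension $t$ of order $r$, so the linear constraints form a nearly square system with dependent entries. The main step shows that every vector in its null space looks Gaussian. The constant $4$ then comes from comparing a shift of size $t$ with a semicircle of radius $2\sqrt{tr}$.

Section 2 collects known tools. Section 3 gives the solvability criterion and proves Theorem 1.3. Section 4 studies the null space, section 5 proves Theorem 1.2, and section 6 concludes.

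## 2. Preliminaries

We need two facts from systems theory. The first is the strict KYP lemma; see [2].

**Lemma 2.1.** *Let $A,B$ be real matrices, with $A$ square, and let $\Theta(y,w)$ be a Hermitian form with real coefficients. There is a real symmetric $W$ with $2\operatorname{Re}y^*W(Ay+Bw)<\Theta(y,w)$ for all $(y,w)\ne0$ if and only if $\Theta(y,w)>0$ for all complex $(y,w)\neq0$ such that $y=0$ or $Ay+Bw=\mathrm i\omega y$ for some $\omega\in\mathbb R$.*

**Lemma 2.2** (see [18]). *If $(A,B)$ is controllable and the set $\{Q=Q^T:QA+A^TQ\preceq0,\ QB=F\}$ is nonempty, then it has a largest element.*

We also use Gaussian concentration and Talagrand's inequality [12]. The latter says that a convex $1$-Lipschitz function of independent, uniformly bounded random vectors deviates from its mean by more than $x$ with probability at most $ce^{-x^2/c}$.

For a random $Y\in\mathcal S^r$, put $h=\lceil\log^2r\rceil$ and
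$$|||Y|||=\big(\mathbb E\,r^{-1}\operatorname{tr}Y^{2h}\big)^{1/(2h)}.$$
This norm is within a factor $1+o(1)$ of the $L^{2h}$ norm of $\|Y\|_2$.

**Lemma 2.3.** *Let $Z_j\in\mathcal S^r$ be independent and centered. Let $G$ be the centered Gaussian matrix with the covariance of $\sum_jZ_j$.*

(i) $|||\sum_jZ_j|||\le c\sqrt h\,|||(\sum_jZ_j^2)^{1/2}|||$.

(ii) *If $\|Z_j\|_2\le R$ for all $j$ and $Z_0$ is deterministic, then $|||Z_0+\sum_jZ_j|||\le|||Z_0+G|||+cRh^2$.*

(iii) *If $\sigma^2=\|\mathbb EG^2\|_2$ and $v^2=\|\operatorname{Cov}G\|_2$, then $|||G|||\le2\sigma+c\sqrt{\sigma v}\,(\log r)^{3/4}+cv\sqrt h$.*

Part (i) is the noncommutative Khintchine inequality [14] after symmetrization. Part (ii) is the moment universality theorem of Brailovskaya and van Handel [4]. Part (iii) is [3, Corollary 2.2] combined with Gaussian concentration.

## 3. A dual reformulation

Nothing in this section is random, and $X$ may have any rank.

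**Theorem 3.1.** *Let $\Lambda$ be nonsingular and diagonalizable over $\mathbb C$, with $Xv\ne0$ for every eigenvector $v$ of $\Lambda$. Let the columns of $U\in\mathbb R^{k\times r}$ be a basis of $\ker X$. If $i=3$, assume that the spectrum of $\Lambda$ lies in the open left half-plane. Then $(\mathrm P_i)$ is solvable if and only if some $D\in\mathcal S^k$ satisfies*
$$D\Lambda=\Lambda^TD,\qquad U^TDU=0,\qquad U^TDf(\Lambda)U\succ0\quad\forall f\in\mathcal F_i.\tag{3.1}$$
*If $r\ge1$ and relaxed $(\mathrm P_i)$ is solvable, then some $D\ne0$ satisfies (3.1) with $\succeq$ in place of $\succ$.*

*Proof.* Let $\mathcal U=\ker X$ and $\hat M=X^TMX$, and define $\hat C,\hat K$ likewise. These range over the symmetric matrices that annihilate $\mathcal U$. We can choose $M\succ0$ exactly when $\hat M$ is *definite modulo* $\mathcal U$, that is, positive semidefinite with kernel $\mathcal U$.

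Equation (1.1) implies $\hat M\Lambda^2+\hat C\Lambda+\hat K=0$. The converse holds if $M,C,K$ are chosen to be the identity on $(\operatorname{range}X)^\perp$. With $D=\hat C+\hat M\Lambda+\Lambda^T\hat M$ and $S=D\Lambda^{-1}$, the solutions are therefore
$$\hat C=D-\hat M\Lambda-\Lambda^T\hat M,\qquad\hat K=\Lambda^T(\hat M-S)\Lambda,$$
where the symmetric matrices $D,\hat M$ satisfy
$$D\Lambda=\Lambda^TD,\qquad\hat MU=0,\qquad\hat M\Lambda U=DU.\tag{3.2}$$
These relations give $U^TDU=0$ and
$$(\Lambda U)^T\hat M\Lambda U=U^TD\Lambda U,\qquad(\Lambda^{-1}U)^T\hat K\Lambda^{-1}U=-U^TD\Lambda^{-1}U.\tag{3.3}$$
If $i=3$, let $V_\omega=(\mathrm i\omega I-\Lambda)^{-1}U$. Then $\hat M\Lambda V_\omega=\mathrm i\omega\hat MV_\omega$, and
$$V_\omega^*\hat CV_\omega=U^TD(\omega^2I+\Lambda^2)^{-1}U,\qquad(\Lambda U)^T\hat C\Lambda U=-U^TD\Lambda^2U.\tag{3.4}$$
Since $U^TDU=0$, the right sides in (3.4) are positive multiples of $U^TDf_s(\Lambda)U$, for $s=\omega^2/(1+\omega^2)$ and $s=1$, respectively.

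*Necessity.* If $M\succ0$, then $\{v:Xv=X\Lambda v=0\}$ is $\Lambda$-invariant by (1.1), and hence is zero. So $X\Lambda U$, $X\Lambda^{-1}U$, and $XV_\omega$ have full column rank. Both necessity statements follow from (3.3) and (3.4).

*Sufficiency.* For $\operatorname{Re}\lambda<0$,
$$-\frac1\lambda=\frac2\pi\int_0^\infty\frac{d\omega}{\omega^2+\lambda^2},\qquad\lambda=\frac2\pi\int_0^\infty\Big(\frac{\omega^2}{\omega^2+\lambda^2}-1\Big)d\omega.$$
Thus (3.1) for $i=3$ implies (3.1) for $i=2$. In every case $U^TD\Lambda U\succ0$, so $[U,\Lambda U]$ has rank $2r$. Choose $Z$ of full row rank with kernel $\mathcal U\oplus\Lambda\mathcal U$. For every symmetric $W$, the matrix
$$\hat M=DU(U^TD\Lambda U)^{-1}U^TD+Z^TWZ$$
satisfies (3.2). Any $W\succ0$ solves $(\mathrm P_1)$.

For $(\mathrm P_2)$, the matrix $\hat M-S$ annihilates $\Lambda\mathcal U$ and is positive definite on $\mathcal U$. It is therefore definite modulo $\Lambda\mathcal U$ when $W$ is a large multiple of $I$, as required.

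For $(\mathrm P_3)$, split $\mathbb R^k$ into the smallest $\Lambda$-invariant subspace containing $\mathcal U$ and an invariant complement. On the complement take $D=0$ and solve $\hat M\Lambda+\Lambda^T\hat M=-I$, which makes all three forms definite there. By taking direct sums, we may thus assume that $(\Lambda,U)$ is controllable.

Let $Z^+$ be a right inverse of $Z$, and write $v\equiv Z^+y+\Lambda Uw$ modulo $\mathcal U$. Then $Zv=y$ and $Z\Lambda v=Ay+Bw$, where $A=Z\Lambda Z^+$ and $B=Z\Lambda^2U$. The matrix $W$ enters $v^*\hat Cv$ through $-2\operatorname{Re}y^*W(Ay+Bw)$. Modulo $\mathcal U$, the conditions $y=0$ and $Ay+Bw=\mathrm i\omega y$ say that $v$ lies in the range of $\Lambda U$ and of $V_\omega$, respectively. By (3.4) and Lemma 2.1, some $W$ makes $\hat C$ definite modulo $\mathcal U$.

It remains to correct the signs of $\hat M$ and $\hat K$. The matrix $Q_0=2\hat M-S$ satisfies $Q_0\Lambda+\Lambda^TQ_0=-2\hat C$, so it belongs to
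$$\mathcal Q=\{Q\in\mathcal S^k:Q\Lambda+\Lambda^TQ\preceq0,\ QU=-SU\}.$$
Moreover $Q_0=2\int_0^\infty e^{x\Lambda^T}\hat Ce^{x\Lambda}dx\succ0$, because $\mathcal U\cap\Lambda\mathcal U=0$. Every $Q\in\mathcal Q$ has $U^T(Q\Lambda+\Lambda^TQ)U=0$, hence $(Q\Lambda+\Lambda^TQ)U=0$, and hence $(Q-S)\Lambda U=0$.

Let $Q_+$ be the largest element of $\mathcal Q$. Since $W$ can be increased slightly, $Q_+-Q_0\succeq\epsilon Z^TZ$ for some $\epsilon>0$. The identity $S\Lambda=\Lambda^TS$ shows that $SQ^{-1}S\in\mathcal Q$ whenever $0\prec Q\in\mathcal Q$. Therefore
$$SQ_+^{-1}S\preceq SQ_0^{-1}S\preceq Q_+,\tag{3.5}$$
and so $Q_+\pm S\succeq0$.

If $(Q_+\pm S)v=0$, the three forms in (3.5) agree at $v$. This gives $Q_0^{-1}Sv=Q_+^{-1}Sv$, so $Q_0v=Q_+v$ and $Zv=0$. By (3.3), $Q_+ +S$ is then definite modulo $\mathcal U$, and $Q_+-S$ is definite modulo $\Lambda\mathcal U$. Both properties persist for $Q=(1-\epsilon)Q_++\epsilon Q_0$ with small $\epsilon>0$. The choice $\hat M=(Q+S)/2$ now makes $\hat M,\hat C,\hat K$ all definite modulo $\mathcal U$. ∎

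*Proof of Theorem 1.3.* We may assume that the eigenvalues are distinct and nonzero, that the eigenvectors are nonzero, and that $\operatorname{rank}X=n$. Null sets and open sets transfer between $X$ and $U$ through the Grassmannian.

Diagonalize $\Lambda$ over $\mathbb C$. Then $D=\operatorname{diag}(d_j)$ and $U$ has rows $u_j^T$, with conjugate entries at conjugate eigenvalues. Put $w(\lambda,u)=(uu^T,\lambda uu^T,-\lambda^{-1}uu^T)$, so that
$$(U^TDU,\ U^TD\Lambda U,\ -U^TD\Lambda^{-1}U)=\textstyle\sum_jd_jw(\lambda_j,u_j).\tag{3.6}$$
The vectors $w(\lambda,u)$ span the complexification of $(\mathcal S^r)^3$, which has dimension $N=3r(r+1)/2$. The inequality $r(3r+1)\le2n$ means $k\ge N$. In that case some $N\times N$ minor of (3.6) is a nonzero holomorphic function of the data. It is then nonzero at almost all conjugation-symmetric data. Hence (3.6) is onto, and Theorem 3.1 applies.

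Now let $k<N$, so that $r\ge2$. Choose $G\succ0$ that is not a multiple of $I$. In a small complex ball around a nonzero real point, put $\lambda(u)=-(u^TGu/u^Tu)^{1/2}$. The two quadratic forms are coprime and square-free, so $\lambda(u)$ is not rational. An identity
$$u^T\big(A+\lambda(u)B-\lambda(u)^{-1}B'\big)u\equiv0$$
therefore forces $A=0$, and then forces $(B,B')$ to be a multiple of $(I,G)$. Thus the vectors $w(\lambda(u),u)$ span the hyperplane annihilated by $(0,I,G)$.

For generic conjugation-symmetric $u_1,\dots,u_k$ in the ball, the $w(\lambda(u_j),u_j)$ are independent, the $\lambda(u_j)$ are distinct, and $\operatorname{rank}U=r$. Near such data the annihilator of the range of (3.6) varies continuously. It therefore contains a triple $(A,B,B')$ with $B,B'\succ0$. Pairing this triple with (3.6) and using (3.3) rules out $M\succ0$, $K\succeq0$. ∎

## 4. The null space of the dual constraint

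From now on Assumption 1.1 holds and $r=k-n$. Put
$$t=k-\tfrac12r(r+1)=\tfrac12(k_*-k)(k_*-n+r-1).\tag{4.1}$$
Until the proof of Theorem 1.2, we assume that $r\to\infty$ and $t/r\to\alpha\in(0,\infty)$. In particular, $k\sim r^2/2$.

If $\beta=1$, take $X=[a_1,\dots,a_p]$, $E=\mathbb R$, and $E_1=1$. If $\beta=2$, take $X=[a_1,b_1,\dots,a_p,b_p]$. Then $\Lambda$ has diagonal blocks $(\operatorname{Re}\lambda_j)I+(\operatorname{Im}\lambda_j)J$, and the space $E=\{H\in\mathcal S^2:HJ=J^TH\}$ has the orthonormal basis $E_1,E_2$, where
$$J=\begin{bmatrix}0&1/\tau\\-\tau&0\end{bmatrix},\qquad E_1=\frac1{\sqrt{1+\tau^4}}\begin{bmatrix}-\tau^2&0\\0&1\end{bmatrix},\qquad E_2=\frac1{\sqrt2}\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Almost surely the symmetric solutions of $D\Lambda=\Lambda^TD$ form the $k$-dimensional space
$$\mathcal E=\{\operatorname{diag}(D_1,\dots,D_p):D_j\in E\}.$$

The subspace $\ker X$ is uniformly distributed. We may therefore take $U$ to be a standard Gaussian $k\times r$ matrix independent of $\Lambda$, with row blocks $U_j\in\mathbb R^{\beta\times r}$. Let
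$$L=\{D\in\mathcal E:U^TDU=0\}.$$
This space does not depend on the eigenvalues. The argument with minors used for (3.6) shows that $\dim L=t$ almost surely. Let $P$ be the orthogonal projector of $\mathcal E$ onto $L$, with blocks $P_{ij}:E\to E$.

**Lemma 4.1.** *The following hold w.h.p.*

(a) *For every submatrix $U_I$ formed by a set $I$ of rows and every unit vector $y$, $\big|\|U_I^Ty\|-\sqrt r\big|\le c\sqrt{|I|\log r}$.*

(b) *For all $H=\operatorname{diag}(H_j)$ with $H_j\in\mathcal S^\beta$, $\|U^THU-(\operatorname{tr}H)I\|\le r\log r\,\|H\|$.*

(c) *All entries of $U$ have modulus at most $\log r$. The first $\lfloor r/2\rfloor$ columns of each $U_j$ form a matrix with singular values at least $\sqrt r/2$.*

*Moreover,* (a) *implies that, for all $H$ as in* (b),
$$\|U^THU\|_2\lesssim r\max_j\|H_j\|+\sum_j\|H_j\|.\tag{4.2}$$

*Proof.* Parts (a) and (c) follow from the standard Gaussian singular value bounds [17] and a union bound.

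For (b), let $H_0$ run through an orthonormal basis of $\mathcal S^\beta$. The independent vectors $y_j=U_j^TH_0U_j-(\operatorname{tr}H_0)I\in\mathcal S^r$ have covariance twice the identity, and w.h.p. all have norm at most $3r$. After truncation, the matrix Chernoff inequality [16] gives $\|\sum_jy_j\otimes y_j\|_2\le cr^2\log r$ w.h.p.

For (4.2), apply (a) to the blocks with $\|H_j\|>x$ and integrate over $0<x<\max_j\|H_j\|$. ∎

Put
$$\delta=r^{-1/100},\qquad\theta=r^{-1/300},\qquad\mathcal K=\{D\in\mathcal E:\max_j\|D_j\|\le r^{-3/4}\}.$$
The next result is in the spirit of Milman's form of Dvoretzky's theorem [12] and of delocalization of null vectors [15]. Those results do not apply here, because $L$ is not uniformly distributed and the constraint matrix has dependent entries.

**Proposition 4.2.** (i) *W.h.p. every unit $D\in L$ is within distance $2\delta$ of $\mathcal K$.*

(ii) *Let $\varphi$ be a deterministic $1$-Lipschitz function on $\mathcal E\times\mathbb R^k$, with mean $\bar\varphi$ under $N(0,I/k)$. W.h.p.,*
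$$|\varphi(D,Uv/\sqrt k)-\bar\varphi|\le\theta\quad\text{for all unit }D\in L\text{ and all unit }v\in\mathbb R^r.$$

*Proof.* Let $\xi_1,\dots,\xi_r$ be the columns of $U$. Put $m=r(r-1)/2$ and $\eta=r^{-1/12}$, and note that $0\le k-m=O(r)$. Define
$$\mathcal AD=(\xi_a^TD\xi_b)_{a<b}\in\mathbb R^m,\qquad\psi(D)=e^{-\|\mathcal AD\|^2/(2\eta^2)},\qquad V=\eta^k(2\pi e/k)^{k/2}.$$
We show that $\psi$ has a large integral near every point of $L$, and a small expected integral over the set of bad points.

*Step 1: A lower bound.* In an orthonormal basis adapted to the blocks, each column $y$ of $\mathcal A$ has $\mathbb Eyy^T=I$, and columns from different blocks are independent. Let $\Pi$ be a fixed orthogonal projector of rank $\ell$. For $y$ in block $j$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}\|\Pi y\|^2\le c\,\mathbb E\big(\|\Pi y\|^2\|U_j\|^2\big)\le cr\,(\mathbb E\|\Pi y\|^4)^{1/2}.$$
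Hence $\mathbb E\|\Pi y\|^4\le(\ell+cr)^2$.

Expose a set of columns block by block, with $\Pi$ projecting onto the orthogonal complement of those already exposed. A block contributing one column multiplies the Gram determinant by a factor of mean $\ell$. For two columns the mean is at most $(\ell+cr)^2\le\ell(\ell-1)e^{cr/\ell}$ if $\ell\ge2$, and is zero otherwise. So a principal minor of $\mathcal A^T\mathcal A$ of order $k-j$ has mean at most $e^{cr\log r}k!/j!$. For $z>0$ this yields
$$\mathbb E\det(zI+\mathcal A^T\mathcal A)\le e^{cr\log r}k!\sum_j\frac{(kz)^j}{(j!)^2}\le k!\,e^{cr\log r+2\sqrt{kz}}.$$

Take $z=2k\eta^2/\delta^2$, so that $\sqrt{kz}=o(r^{1.93})$. The function $\psi(D)e^{-k\|D\|^2/\delta^2}$ has integral $(2\pi)^{k/2}\eta^k\det(zI+\mathcal A^T\mathcal A)^{-1/2}$. Once normalized, it is a Gaussian density with $\mathbb E\|D\|^2\le\delta^2/2$, so at least half its mass lies in $\|D\|\le\delta$. Also, $\psi$ is invariant under translation by $L$. By Markov's inequality, with probability at least $1-e^{-r^{3/2}}$,
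$$\int_{\|D-D_0\|\le\delta}\psi(D)\,dD\ge Ve^{-r^{1.93}}\quad\text{for all }D_0\in L.\tag{4.3}$$

*Step 2: An upper bound for fixed $D$.* Let $\|D\|\le2$, and let $D'$ be obtained from $D$ by setting some blocks to zero. Put $\Gamma=U^T(D-D')^2U$. A subscript $[b]$ denotes the leading $b\times b$ submatrix.

Condition on $\xi_1,\dots,\xi_b$ and on the row blocks of $U$ that support $D'$. Then $(\xi_a^TD\xi_{b+1})_{a\le b}$ is Gaussian with mean $y_b=(\xi_a^TD'\xi_{b+1})_{a\le b}$ and covariance $\Gamma_{[b]}$. The corresponding factor of $\psi(D)$ has conditional mean
$$\pi_b=\eta^b\det(\eta^2I+\Gamma_{[b]})^{-1/2}\exp\big(-\tfrac12y_b^T(\eta^2I+\Gamma_{[b]})^{-1}y_b\big).$$
Successive conditioning gives
$$\mathbb E\Big[\psi(D)\Big/\prod_{b<r}\pi_b\ \Big|\ \xi_1\Big]=1.\tag{4.4}$$

Suppose that $(D-D')^2\succeq D_\flat^2+H$, where $D_\flat\in\mathcal K$, $\|D_\flat\|\le2$, and $H\succeq0$. By Lemma 4.1(b), the nuclear norm of $U^TD_\flat^2U-\|D_\flat\|^2I$ is at most $2r^{3/4}\log r$. On the semidefinite cone, $\log\det(\eta^2I+\cdot)$ is $\eta^{-2}$-Lipschitz in that norm. Using also $\log(1+x/a)\ge x/(a+x)$, we obtain on the event (b)
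$$\prod_{b<r}\pi_b\le\eta^m(\eta^2+\|D_\flat\|^2)^{-m/2}e^{r^{1.92}-\Delta},\qquad\Delta=\frac{\sum_{b<r}\big(\operatorname{tr}(U^THU)_{[b]}+\|y_b\|^2\big)}{2(5+\|\Gamma\|_2)}.\tag{4.5}$$

*Step 3: Proof of* (i). Write $D=D'+D''+D_\flat$, according as the block norms exceed $r^{-0.49}$, lie in $(r^{-3/4},r^{-0.49}]$, or are at most $r^{-3/4}$. Take $H=(D'')^2$, and work on the event $\mathcal G$ of Lemma 4.1. By (4.2), $\|\Gamma\|_2\lesssim r^{0.02}$.

The matrix $D'$ has at most $4r^{0.98}$ nonzero blocks, so (a) gives $\|U^TD'U\|\ge r\|D'\|/4$. By (c), the diagonal of $U^TD'U$ has squared norm $\lesssim r^{1.98}\|D'\|^2$. Hence $\sum_b\|y_b\|^2\ge r^2\|D'\|^2/c$. Again by (c), $\operatorname{tr}(U^THU)_{[b]}\ge r\|D''\|^2/4$ for $b\ge r/2$. Therefore $\Delta\ge r^{1.97}\|D-D_\flat\|^2$, which is at least $r^{1.95}$ on
$$\Omega=\{D:\|D\|\le2,\ \operatorname{dist}(D,\mathcal K)\ge\delta\}.$$

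There are $e^{O(r^{3/2}\log r)}$ possible supports for $D-D_\flat$. For each of them, $D_\flat$ ranges in a space of dimension $m+O(r^{3/2})$. In polar coordinates, the integral of $(\eta^2+\|D_\flat\|^2)^{-m/2}$ over $\|D\|\le2$ is thus at most $(2\pi e/k)^{k/2}e^{O(r^{3/2}\log r)}$. By (4.4) and (4.5),
$$\mathbb E\Big[1_{\mathcal G}\int_\Omega\psi\Big]\le Ve^{2r^{1.92}-r^{1.95}}.$$
If a unit $D_0\in L$ violates (i), its $\delta$-ball lies in $\Omega$. So (4.3) and Markov's inequality prove (i).

*Step 4: Proof of* (ii). Let $\Omega'$ be the set of $D$ with
$$\big|\|D\|-1\big|\le\delta,\qquad\operatorname{dist}(D,\mathcal K)\le3\delta,\qquad|\varphi(D,\xi_1/\sqrt k)-\bar\varphi|\ge\theta/4.$$
Apply Step 2 with $D'=H=0$ and with $D_\flat$ the nearest point of $\mathcal K$, which shrinks each block of $D$ by a scalar. Since $\|D_\flat\|\ge1-4\delta$, we get
$$\mathbb E[1_{(b)}\psi(D)\mid\xi_1]\le\eta^ke^{ck\delta}.$$
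On the shell $|\|D\|-1|\le\delta$, Lebesgue measure is at most $(2\pi e/k)^{k/2}e^{ck\delta}$ times $N(0,I/k)$. Gaussian concentration now gives
$$\mathbb E\Big[1_{(b)}\int_{\Omega'}\psi\Big]\le2Ve^{ck\delta-k\theta^2/32},$$
where $\theta^2/\delta\to\infty$.

For a fixed unit $v$, consider the event that (b) holds and that some unit $D_0\in L$ within $2\delta$ of $\mathcal K$ has $|\varphi(D_0,Uv/\sqrt k)-\bar\varphi|\ge\theta/2$. For $v=e_1$, (4.3) and Markov's inequality bound its probability by $2e^{-r^{3/2}}$. The same bound holds for every $v$, because $L$, the event (b), and the law of $U$ are invariant under $U\mapsto UO$ with $O$ orthogonal.

Take a union bound over an $r^{-1}$-net of the unit sphere of $\mathbb R^r$, of size $e^{O(r\log r)}$. Part (i) and the bound $\|U\|_2\lesssim\sqrt k$ complete the proof. ∎

**Corollary 4.3.** *W.h.p., the following hold for all $j$, all $D\in L$, and all bilinear $\Psi:E\times E\to\mathcal S^\beta$ of norm at most $c$:*
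$$\sum_i\|P_{ij}\|^2=\operatorname{tr}P_{jj}\le\theta,\tag{4.6}$$
$$\Big\|\sum_jD_j\otimes D_j-\frac{\|D\|^2}\beta I_E\Big\|\lesssim\theta\|D\|^2,\tag{4.7}$$
$$\Big\|\sum_jU_j^T\Psi(D_j,D_j)U_j-\frac{\|D\|^2}\beta\sum_l\operatorname{tr}\Psi(E_l,E_l)\,I\Big\|_2\lesssim\theta\|D\|^2+r\max_j\|D_j\|^2.\tag{4.8}$$
*Here $D_j\otimes D_j$ is the rank-one operator on $E$ determined by $D_j$.*

*Proof.* The number $\|P_{jj}\|_2$ is the maximum of $\|D_j\|^2$ over unit $D\in L$. So Proposition 4.2(i) gives (4.6).

Let $\chi:E\times\mathbb R^\beta\to[0,1]$ be $1$-Lipschitz, equal to one on the ball of radius $\log r$, and zero outside twice that ball. For each monomial $w$ of degree at most four, apply Proposition 4.2(ii) to
$$\varphi(x,y)=p^{-1}\sum_j(\chi w)(\sqrt k\,x_j,\sqrt k\,y_j),$$
whose Lipschitz constant is $\lesssim1$.

Let $D$ and $v$ be unit vectors. We obtain (4.7), and (4.8) tested on $v$, with error $\lesssim\theta$ but with the weights $\chi_j=\chi(\sqrt kD_j,U_jv)$ inserted in the sums. The trace of the weighted form of (4.7) gives $\sum_j(1-\chi_j)\|D_j\|^2\lesssim\theta$. This removes the weights from (4.7). Together with (4.2), it removes them from (4.8). ∎

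## 5. Construction and threshold analysis

Fix $U$ satisfying Lemma 4.1, Proposition 4.2(i), and Corollary 4.3. Probabilities now refer to the eigenvalues. Fix one of the three problems, and drop its index from $\mathcal F,\gamma,\kappa$.

For $f\in\mathcal F$, let $T_j:E\to E$ be right multiplication by the $j$th block of $f^\circ(\Lambda)$. These operators are independent, centered, and bounded uniformly in $f$. Define
$$\mathcal B_f(D)=\sum_jU_j^T(T_jD_j)U_j,\qquad D\in\mathcal E.$$
For $D\in L$ we have $\mathcal B_f(D)=U^TDf(\Lambda)U$.

Identify $E$ with $\mathbb R^\beta$ through the basis $(E_l)$. For $\beta=2$ we have $E_1J=-qE_2$, $E_2J=E_1/q$, and $\operatorname{tr}E_1=\sqrt{1-q^2}$. In both cases it follows that
$$\operatorname{tr}(T_jx)=\langle\mu_f(\lambda_j),x\rangle,\qquad\sum_l\mathbb E\|T_jE_l\|^2=\sigma_f^2.\tag{5.1}$$

We next check that $0<\gamma\le1$. The upper bound follows from $\|\mu_f\|_{L^2}\le\sigma_f$. If $\beta=1$, every $f\in\mathcal F$ is strictly increasing on the negative axis, so $\mu_f$ has positive inner product with $\lambda^\circ$. If $\beta=2$, then $\operatorname{Im}f(\lambda)$ has the sign of $\operatorname{Im}\lambda$, so $\mu_f$ has positive inner product with $(0,\operatorname{sign}\operatorname{Im}\lambda)$. By compactness of $\mathcal F$, these inner products and the $\sigma_f$ are bounded above and away from zero. Hence $\gamma>0$.

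**Algorithm 5.1** (projection method).

*Step 0.* Let $\gamma g$ be the point of least norm in the closure of the convex hull in (1.2).

*Step 1.* Put $g_j=g(\lambda_j)$ and $D=P(g_1,\dots,g_p)$.

*Step 2.* Recover $M,C,K$ from $D$ as in the proof of Theorem 3.1.

The function $g$ is bounded and centered, $\|g\|_{L^2}=1$, and $\langle g,\mu_f\rangle\ge\gamma\sigma_f$ for all $f\in\mathcal F$.

**Proposition 5.2.** *If $\alpha>\kappa$, then w.h.p. the matrix $D$ of Algorithm 5.1 satisfies $\mathcal B_f(D)\succ0$ for all $f\in\mathcal F$.*

*Proof.* Put $Y=r^{-1}\mathcal B_f(D)-(\alpha/\beta)\langle g,\mu_f\rangle I$. We claim that, uniformly in $f$,
$$|||Y|||\le2\sigma_f\sqrt\alpha/\beta+o(1).\tag{5.2}$$
Since $\alpha\gamma>2\sqrt\alpha$, Markov's inequality then gives $\mathcal B_f(D)\succeq(r/c)I$, except with probability smaller than any power of $1/r$. This settles $\mathcal F_1$ and $\mathcal F_2$. For $\mathcal F_3$, the map $s\mapsto\mathcal B_{f_s}(D)$ has a Lipschitz constant polynomial in $r$, so a union bound over a grid of polynomial size suffices.

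*Step 1: Reduction to Gaussian variables.* We replace the pairs $\zeta_j=(T_j,g_j)$ by independent centered Gaussian pairs with the same covariance. The estimates in this step hold whichever pairs have already been replaced.

Lemma 2.3(i) and (4.2) give, for independent centered $H_j\in\mathcal S^\beta$,
$$\Big|\Big|\Big|r^{-1}\sum_jU_j^TH_jU_j\Big|\Big|\Big|\lesssim\Big\|\max_j\|H_j\|+\Big(r^{-1}\sum_j\|H_j\|^2\Big)^{1/2}\Big\|_{L^{2h}}.\tag{5.3}$$
In moments of order $O(h)$, subgaussianity gives $\|\zeta_j\|\lesssim1$ and, for any index set $S$,
$$\Big\|\sum_{j\in S}P_{ij}g_j\Big\|\lesssim\Big(\sum_{j\in S}\|P_{ij}\|^2\Big)^{1/2}\le\theta^{1/2}.\tag{5.4}$$
In these moments, a maximum over polynomially many variables costs only a bounded factor.

Write $r^{-1}\mathcal B_f(D)=\sum_{i,j}A_{ij}$, where $A_{ij}=r^{-1}U_i^T(T_iP_{ij}g_j)U_i$. By (4.6) and (5.3),
$$|||\textstyle\sum_i(A_{ii}-\mathbb EA_{ii})|||=o(1).$$
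The means $\mathbb EA_{ii}$ are unchanged by the replacement.

Partition the indices into $N=\lceil\theta^{-1/4}\rceil$ classes, and write $i\sim j$ for distinct indices in the same class. Averaging over random partitions shows that we can arrange $\sum_{i\sim j}\|P_{ij}\|^2\le t/N$. The sum $\sum_{i\sim j}A_{ij}$ is four times the average, over all sets $S$, of its part with $i\in S$ and $j\notin S$. Condition on the variables outside $S$, and apply (5.3) and (5.4). This gives
$$|||\textstyle\sum_{i\sim j}A_{ij}|||\lesssim\theta^{1/2}+N^{-1/2}.$$

Up to $o(1)$, then, $Y$ is a fixed matrix plus the sum of the $A_{ij}$ with $i,j$ in different classes. Take a class $I$ not yet replaced, and condition on all other classes. The terms that involve $I$ form a sum, over $i\in I$, of the independent centered matrices
$$Z_i=r^{-1}U_i^T\Big(T_i\sum_{j\notin I}P_{ij}g_j\Big)U_i+\sum_l\langle g_i,E_l\rangle\,r^{-1}\sum_{j\notin I}U_j^T(T_jP_{ji}E_l)U_j.$$
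Each $Z_i$ is linear in the bounded variable $\zeta_i$. By (4.6), (5.3), and (5.4), their spectral norms have a common conditional bound $R$ with $\|R\|_{L^{2h}}\lesssim\theta^{1/2}$. By Lemma 2.3(ii) and Minkowski's inequality, replacing this class costs $\lesssim\theta^{1/2}$. The total cost is $\lesssim N\theta^{1/2}$, which is $o(1)$. It suffices to prove (5.2) for Gaussian pairs.

*Step 2: The conditional mean.* Let $\Sigma$ be the covariance of $g_j$, acting blockwise on $\mathcal E$. The covariance of $D$ on $L$ is $P\Sigma P$. Since each block of $\Sigma$ has trace one, (4.7) shows that $P\Sigma P$ is within $\lesssim\theta$ of $I/\beta$ in spectral norm.

Put $\tilde D=(P\Sigma P)^{-1}D\in L$. In moments of order $O(h)$,
$$\big|\|D\|^2-t/\beta\big|\lesssim\theta r,\qquad\|\tilde D-\beta D\|\lesssim\theta\sqrt r,\qquad\max_j\big(\|D_j\|+\|\tilde D_j\|\big)\lesssim\theta^{1/2}.\tag{5.5}$$
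Gaussian regression gives
$$\mathbb E[\mathcal B_f(D)\mid D]=\sum_jU_j^T\Psi(\tilde D_j,D_j)U_j,\qquad\Psi(x,y)=\mathbb E[\langle g_1,x\rangle T_1y].$$
By (4.2) and (5.5), replacing $\tilde D$ by $\beta D$ costs $\lesssim\theta r$. By (5.1), $\sum_l\operatorname{tr}\Psi(E_l,E_l)=\langle g,\mu_f\rangle$. Thus (4.8) yields $|||\mathbb E[Y\mid D]|||=o(1)$.

*Step 3: The fluctuation.* Conditioning decreases a Gaussian covariance. By Jensen's inequality, $|||Y-\mathbb E[Y\mid D]|||\le|||G|||$, where
$$G=r^{-1}U^THU,\qquad H_j=T_j'D_j,$$
and $(T_j')$ is an independent copy of $(T_j)$.

Lemma 4.1(a) gives $U_jU_j^T\preceq(1+o(1))rI$, so
$$\mathbb E[G^2\mid D]\preceq\frac{1+o(1)}r\sum_jU_j^T\,\mathbb E[H_j^2\mid D]\,U_j.$$
By (4.8), (5.1), and (5.5), the spectral norm of the right side is at most $\alpha\sigma_f^2/\beta^2+o(1)$ in $L^{2h}$.

Subtracting $r^{-1}(\operatorname{tr}H)I$ changes $G$ by $\lesssim r^{-1/2}$ in norm. After this subtraction, Lemma 4.1(b) bounds the parameter $v$ of Lemma 2.3(iii) by $v\lesssim\max_j\|D_j\|$. Applying that lemma conditionally on $D$ and using (5.5) proves (5.2). ∎

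**Proposition 5.3.** *If $\alpha<\kappa$, then w.h.p. no nonzero $D\in L$ satisfies $\mathcal B_f(D)\succeq0$ for all $f\in\mathcal F$.*

*Proof.* Choose $\epsilon\in(0,1)$ and a finite convex combination $\bar g$ of the functions $\mu_f/\sigma_f$ such that $\sqrt\alpha\,\|\bar g\|_{L^2}<2-\epsilon$. Fix one of the functions $f$ that occur. Put
$$\bar\sigma=\sigma_f/\sqrt\beta,\qquad\ell_f(D)=\sum_j\langle\mu_f(\lambda_j),D_j\rangle,\qquad\phi(x)=\max\{0,-x-(2-\epsilon)\bar\sigma\},$$
and define
$$\Theta(D)=r^{-1}\operatorname{tr}\phi\Big(\frac{\mathcal B_f(D)-\ell_f(D)I}{\sqrt r}\Big).$$
By Lemma 4.1(b) and the Hoffman–Wielandt inequality, $\Theta$ has Lipschitz constant $\lesssim1$ in $D$. For fixed $D\in\mathcal K$, it is a convex function of $(T_j)$ with Lipschitz constant $\lesssim r^{-3/4}$.

Project a $\delta$-net of the unit sphere of $L$ onto $\mathcal K$. This gives a set $\mathcal N$ of size $e^{O(r\log r)}$ that comes within $3\delta$ of every unit vector of $L$. By (4.7) and (5.1), $\sum_j\mathbb E\|T_jD_j\|^2\to\bar\sigma^2$ uniformly on $\mathcal N$. Also $\mathbb E\ell_f(D)^2\le c$ there. Lemma A.1 therefore bounds $\mathbb E\Theta(D)$ below by a positive constant, uniformly on $\mathcal N$.

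By Talagrand's inequality, $\Theta(D)$ falls below half that constant with probability at most $e^{-r^{1.4}}$. A union bound and the Lipschitz estimate show that w.h.p. $\Theta(D)>0$ for every unit $D\in L$. For such $D$, the condition $\mathcal B_f(D)\succeq0$ then forces
$$\ell_f(D)/\sigma_f\ge(2-\epsilon)\sqrt{r/\beta}.$$

Put $\mathbf g=(\bar g(\lambda_j))_j$. If one unit $D\in L$ satisfies all these inequalities, their convex combination gives
$$\|P\mathbf g\|\ge\langle\mathbf g,D\rangle\ge(2-\epsilon)\sqrt{r/\beta}.\tag{5.6}$$
Summing (4.7) over an orthonormal basis of $L$ gives $\sum_jP_{jj}=(t/\beta)I_E+o(r)$. Hence $\mathbb E\|P\mathbf g\|^2=(t/\beta)\|\bar g\|_{L^2}^2+o(r)$. By Talagrand's inequality, w.h.p.
$$\|P\mathbf g\|\le\big(\sqrt\alpha\,\|\bar g\|_{L^2}+o(1)\big)\sqrt{r/\beta},$$
which contradicts (5.6). ∎

*Proof of Theorem 1.2.* We have shown that $0<\gamma\le1$. It suffices to prove (i) and (ii) along subsequences.

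For (i), deleting eigenpairs preserves solvability. So we may take the largest multiple $k$ of $\beta$ with $k\le k_*-\kappa-\varepsilon$. By (4.1), $t/r\to\alpha\in[\kappa+\varepsilon,\kappa+\varepsilon+2]$ along a subsequence. Proposition 5.2 and Theorem 3.1 give a solution w.h.p.

For (ii), we have $r\to\infty$, and (4.1) gives $t\le\alpha r$ for some fixed $\alpha\in(0,\kappa)$ and all large $n$. Keeping $r$ fixed, append independent blocks $U_j$ and eigenvalues $\lambda_j$ until $t/r\to\alpha$. A nonzero solution of the semidefinite form of (3.1) remains one when padded with zero blocks. Proposition 5.3 and the last assertion of Theorem 3.1 complete the proof. ∎

## 6. Conclusions

We reduced the definite IQEP to a semidefinite system on $\ker X$ and found its sharp threshold under Assumption 1.1. Requiring all three coefficients to be definite costs only a bounded, explicit number of eigenpairs. Below the threshold, a single orthogonal projection w.h.p. produces the parameter $D$ of a solution, after padding the data up to the critical range if necessary.

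Theorem 1.2 is asymptotic, and its error terms are too weak to say anything about moderate $n$. It does not cover mixtures of real and complex modes, sparsity constraints, or circular complex modes ($\tau=1$). In the last case $\gamma_i=0$, and the proof of part (ii) shows that the cost of definiteness is unbounded. We have not determined its order.

## Appendix A

We prove the semicircle law used in Proposition 5.3. The matrix $U$ is fixed as in section 5.

**Lemma A.1.** *Let $D\in\mathcal K$ be deterministic, with $\|D\|\le1$ and $\sum_j\mathbb E\|T_jD_j\|^2\to\bar\sigma^2>0$. Then the expected spectral distribution of $\mathcal B_f(D)/\sqrt r$ converges to the semicircle law on $[-2\bar\sigma,2\bar\sigma]$.*

*Proof.* Put $Z_j=U_j^T(T_jD_j)U_j/\sqrt r$, so that $\|Z_j\|\le c\sqrt r\,\|D_j\|$. Fix $z$ with $\operatorname{Im}z>0$, and put
$$R=\Big(\sum_jZ_j-zI\Big)^{-1},\qquad w=r^{-1}\operatorname{tr}R.$$
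Since $Z_j$ has rank at most two, resampling it changes $w$ by at most $c\|Z_j\|/r\le c\|D_j\|/\sqrt r$, where $\|Z_j\|$ is the larger of its two values. The Efron–Stein inequality gives $\operatorname{Var}w\le c/r$.

Let $R_j$ be the resolvent with $Z_j$ omitted, and let primes denote independent copies. Expanding $R$ twice about $R_j$ and using $\mathbb EZ_j=0$ gives
$$\mathbb E\operatorname{tr}Z_jR=-\mathbb E\operatorname{tr}(Z_j'R_j)^2+O(r^{3/2}\|D_j\|^3)=-\mathbb E\operatorname{tr}(Z_j'R)^2+O(r^{3/2}\|D_j\|^3).$$
Sum over $j$ and put $N_j=U_jRU_j^T/r$. Then
$$1+z\,\mathbb Ew=-\sum_j\mathbb E\operatorname{tr}\big((T_j'D_j)N_j\big)^2+O(r^{-1/4}).$$

The $N_j$ are bounded. Applying the adjoint of the map in Lemma 4.1(b) to the real and imaginary parts of $R$ gives $\sum_j\|N_j-wI\|^2\lesssim\|R\|^2\le cr$. Replacing each $N_j$ by $wI$ therefore costs at most
$$c\sum_j\|D_j\|^2\|N_j-wI\|\lesssim r^{-1/4}.$$
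Hence $1+z\,\mathbb Ew+\bar\sigma^2(\mathbb Ew)^2\to0$. The only root of the limiting equation in the closed upper half-plane is the Stieltjes transform of the stated semicircle law. ∎
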